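\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\title{Error Bounds for Optimal Transport Maps\\ with One Convex Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Transport (OT) maps are often learned by solving a min-max problem in a potential and a map. Rout, Korotin and Burnaev bounded the error of the learned map, and the FID of its samples, by the two duality gaps of this problem. Their proof compares both the learned map and the OT map with an exact solution of the inner problem, and it uses an exact solution of the outer one. We prove the same theorem, with the same constants, using neither. We evaluate the objective at one convex combination of the learned map and the OT map, and the bound follows from the definition of strong convexity. Two classical facts remain, both also used by the original proof: Kantorovich duality and the Dowson--Landau inequality. We include short proofs of these, so that no result of OT theory is taken on trust.
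\end{abstract}

\section{Introduction}

Min-max solvers have made OT maps usable as generative models in high dimensions \citep{rout,fan}. Such a solver stops at an approximate solution, and one wants to know how far its map is from the OT map. The main theorem of \citet[Theorem 4.3]{rout} answers this for the embedded quadratic cost. If the learned potential is $\beta$-strongly convex, and the inner and outer problems are solved up to errors $\epsilon_1$ and $\epsilon_2$, then the squared $L^2$ error of the map is at most $\frac{2}{\beta}(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$.

A sum of two square roots suggests a triangle inequality, and the original proof is built around one. Its third vertex is the exact maximizer of the inner problem. This vertex turns out to be unnecessary. The two maps bring a strongly concave functional within $\epsilon_1$ and $\epsilon_2$ of its supremum. If they were far apart, the functional would exceed that supremum somewhere between them.

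\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the full theorem with a single application of strong convexity (\S\ref{sec-error}, Appendix~\ref{app-main}). The proof needs no inner maximizer, optimal potential, subgradient, or interchange of supremum and integral. It does not use uniqueness of the OT plan.
\item We give short direct proofs of the two background facts that remain (Appendix~\ref{app-facts}). Two examples show that duality cannot be avoided and that the constant cannot be lowered (\S\ref{sec-examples}).
\end{enumerate}

\noindent\textbf{Notations.} Throughout, $\mu$ and $\nu$ are probability distributions on $\R^H$ and $\R^D$, and $\Pi(\mu,\nu)$ is the set of their couplings. All maps are Borel, $G_\#\mu$ is the image of $\mu$ under $G$, and $\|G\|_\mu^2=\int\|G(x)\|^2d\mu(x)$. A function $\psi$ is $\beta$-strongly convex if $\psi-\frac\beta2\|\cdot\|^2$ is convex, that is, if for all $y,z$ and $t\in(0,1)$
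\begin{equation}\label{eq-sc}
\psi\big((1-t)y+tz\big)\le(1-t)\psi(y)+t\psi(z)-\tfrac{\beta}{2}\,t(1-t)\|y-z\|^2.
\end{equation}

\section{Background on Embedded Optimal Transport}\label{sec-background}

Fix an embedding $Q:\R^H\to\R^D$. As in \citet[\S4]{rout}, the quadratic problem is posed between distributions with finite second moments, here $Q_\#\mu$ and $\nu$.

\medskip\noindent\textbf{Primal problem.} An \emph{OT plan} for the $Q$-embedded quadratic cost minimizes $\int\frac12\|Q(x)-y\|^2d\pi(x,y)$ over $\pi\in\Pi(\mu,\nu)$. When $Q$ is the identity, the minimum is written $\cW_2^2(\mu,\nu)$. We call $G^*$ an \emph{OT map} if $[\mathrm{id},G^*]_\#\mu$ is an OT plan. After expanding the square, this says that $G^*_\#\mu=\nu$ and
\begin{equation}\label{eq-opt}
\int\langle Q(x),y\rangle\,d\pi(x,y)\le C\defeq\int\langle Q(x),G^*(x)\rangle\,d\mu(x)\qquad\text{for all }\pi\in\Pi(\mu,\nu).
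\end{equation}

\noindent\textbf{Duality.} The solver seeks $\inf_\psi\sup_G\cL(\psi,G)$, where
\begin{equation}\label{eq-L}
\cL(\psi,G)\defeq\int\Big\{\langle Q(x),G(x)\rangle-\psi\big(G(x)\big)\Big\}d\mu(x)+\int\psi(y)\,d\nu(y).
\end{equation}
A \emph{potential} $\psi$ is a $\nu$-integrable function $\R^D\to\R\cup\{+\infty\}$, and $G$ ranges over the maps $\R^H\to\R^D$ for which the first integral exists in $[-\infty,+\infty]$. Since $G^*_\#\mu=\nu$, the two terms containing $\psi$ cancel at $G=G^*$:
\begin{equation}\label{eq-cancel}
\cL(\psi,G^*)=C\qquad\text{for every potential }\psi.
\end{equation}
In this notation, Kantorovich duality reads as follows. It does not assert that the infimum is attained.

\begin{fact}[Kantorovich duality]\label{fact-dual}
If $G^*$ is an OT map, then $\inf_\psi\sup_G\cL(\psi,G)=C$.
\end{fact}

\noindent\textbf{Fr\'echet distance.} For random vectors $U,V$ with means $m_U,m_V$ and covariance matrices $A,B$, put
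\[
\mathrm{FD}(U,V)\defeq\|m_U-m_V\|^2+\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}\big(A^{1/2}BA^{1/2}\big)^{1/2}.
\]
The FID \citep{heusel} between the laws of $Z$ and $Y$ is $\mathrm{FD}(\cI(Z),\cI(Y))$, where $\cI$ is the InceptionV3 feature extractor. It is defined when the features have finite second moments.

\begin{fact}[\citealp{dowson}]\label{fact-fd}
For square-integrable $U,V$ with any joint law, $\mathrm{FD}(U,V)\le\E\|U-V\|^2$.
\end{fact}

Both facts are proved in Appendix~\ref{app-facts}.

\section{Duality Gaps in Optimal Transport Solvers}\label{sec-related}

\textbf{\textsc{Convexity of the learned potential.}} Building on the stability estimate of \citet{hutter}, \citet[Theorem 3.6]{makkuva} bound the error of a gradient map by two duality gaps. \citet{rout} allow arbitrary maps and unequal dimensions, and \citet[Theorem 4]{fan} treat other costs. \citet[Theorem A.2]{tarasov} prove the equal-dimensional bound with the weaker right-hand side $\frac4\beta(\epsilon_1+\epsilon_2)$. The last three proofs are the closest to our subject, and they share one scheme: introduce the exact inner optimizer, bound its distance to each of the two maps, and combine the bounds. We know of no simpler earlier proof.

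\medskip\noindent\textbf{\textsc{Other assumptions.}} \citet[Theorem 3]{asadulaev} obtain a bound of the same shape for plans when the cost functional is strongly convex. \citet[Theorem 4]{selitskiy} allow Lipschitz potentials, assume regular densities and domains, and bound the error by an objective gap and a marginal mismatch. Neither result contains the theorem considered here.

\section{Error Bound without Exact Optimizers}

\subsection{Error Analysis along a Segment}\label{sec-error}

The following is Theorem 4.3 of \citet{rout}, with the assumption that the OT plan is unique removed.

\begin{theorem}\label{thm-main}
Let $G^*$ be an OT map from $\mu$ to $\nu$ for the $Q$-embedded quadratic cost. For a $\beta$-strongly convex potential $\hat\psi$, $\beta>0$, and a map $\hat G:\R^H\to\R^D$, put\footnote{These quantities always make sense. The convex function $\hat\psi-\frac\beta2\|\cdot\|^2$ has an affine minorant $\langle p,\cdot\rangle+q$, so the first integrand in \eqref{eq-L} is at most $\|Q(x)-p\|^2/(2\beta)-q$ for every $G$. Together with \eqref{eq-cancel}, this shows that $S$ and $\epsilon_2\ge0$ are finite and that $\epsilon_1\in[0,\infty]$.}
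\[
S=\sup_G\cL(\hat\psi,G),\qquad\epsilon_1=S-\cL(\hat\psi,\hat G),\qquad\epsilon_2=S-\inf_\psi\sup_G\cL(\psi,G).
\]
If the feature extractor $\cI$ is $L$-Lipschitz, then
\begin{equation}\label{eq-main}
\frac{\mathrm{FID}(\hat G_\#\mu,\nu)}{L^2}\le2\,\cW_2^2(\hat G_\#\mu,\nu)\le\|\hat G-G^*\|_\mu^2\le\frac2\beta\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}\big)^2.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app-main}. The last inequality, which is the substance of the theorem, comes from the trivial estimate $S\ge\cL\big(\hat\psi,(1-t)\hat G+tG^*\big)$ with $t:(1-t)=\sqrt{\epsilon_1}:\sqrt{\epsilon_2}$.

\medskip\noindent\textbf{Relation to previous works.} Comparing two near-optimizers through the segment between them is an old device. It underlies the Hilbert space inequality named after \citet{levi} and, with $t=\frac12$, the usual proof of the projection theorem. Our contribution is its use for the present bound, which we have not seen elsewhere. The cancellation \eqref{eq-cancel} is used by \citet{rout} and emphasized by \citet{selitskiy}. The first two inequalities in \eqref{eq-main} rest on the same coupling ideas as in the original, which we write out in place of citations.

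\subsection{Steps That Are No Longer Needed}

Table~\ref{tab-compare} compares the two proofs. The steps marked ``not used'' are also absent from Appendix~\ref{app-facts}, so they have not been moved into the background facts.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Ingredient}&\textbf{\citet{rout}}&\textbf{This paper}\\
\midrule
Existence of an optimal potential $\psi^*$&taken as known&not used\\
$G^*$ maximizes $\cL(\psi^*,\cdot)$&their Lemmas 4.1, 4.2&not used\\
Reduction to equal dimensions&their Lemma 4.2&not used\\
Interchange of supremum and integral&their Appendix A.1&not used\\
Measurable maximizer $G'$ of $\cL(\hat\psi,\cdot)$&taken as known&not used\\
Subgradient condition at $G'(x)$&their Appendix A.4&not used\\
Strong convexity&twice, in first-order form&once, as definition \eqref{eq-sc}\\
Combining the two gaps&triangle inequality in $L^2(\mu)$&choice of $t$\\
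Two lemmas of \citet{korotin}&cited&two lines\\
Facts~\ref{fact-dual} and~\ref{fact-fd}&cited&proved\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab-compare}
\end{table}

\section{Examples}\label{sec-examples}

These examples play no part in the proof.

\medskip\noindent\textbf{Duality cannot be avoided.} Take $\hat\psi=\frac12\|\cdot\|^2$, $\beta=1$ and $\hat G=Q$. Completing the square gives $\epsilon_1=0$ and $S=C+\frac12\|Q-G^*\|_\mu^2$. The last inequality of \eqref{eq-main} then says exactly that $\inf_\psi\sup_G\cL(\psi,G)\le C$, which is the nontrivial half of Fact~\ref{fact-dual}. Every proof of the theorem therefore cites this fact or proves it.

\medskip\noindent\textbf{The constant is optimal for all values of the gaps.} Take $H=D$, $\mu=\nu$ and $Q(x)=\beta x$, so that $G^*=\mathrm{id}$. For a unit vector $e$ and $a,b\ge0$, let $\hat\psi(y)=\frac\beta2\|y-be\|^2$ and $\hat G(x)=x+(a+b)e$. Then $\cL(\hat\psi,G)=S-\frac\beta2\|G-\mathrm{id}-be\|_\mu^2$, so $\epsilon_1=\frac\beta2a^2$ and $\epsilon_2=\frac\beta2b^2$. The last three terms of \eqref{eq-main} all equal $(a+b)^2$.

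\section{Conclusion}

The duality gaps measure how far $\hat G$ and $G^*$ fall short of the supremum of one strongly concave functional. Evaluating that functional between the two maps gives the sharp error bound, and neither optimization problem has to be solved exactly.

\medskip\noindent\textbf{Limitations.} Like the original, the theorem needs an OT map to exist and the learned potential to be strongly convex. An unconstrained neural network need not have the second property.

\begin{thebibliography}{99}

\bibitem[Asadulaev et~al.(2024)]{asadulaev}
A.~Asadulaev, A.~Korotin, V.~Egiazarian, P.~Mokrov, and E.~Burnaev.
Neural optimal transport with general cost functionals. In \emph{ICLR}, 2024. arXiv:2205.15403.

\bibitem[Beiglb\"ock et~al.(2009)]{beiglbock}
M.~Beiglb\"ock, M.~Goldstern, G.~Maresch, and W.~Schachermayer.
Optimal and better transport plans. \emph{Journal of Functional Analysis}, 256, 2009. arXiv:0802.0646.

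\bibitem[Dowson \& Landau(1982)]{dowson}
D.~C. Dowson and B.~V. Landau.
The Fr\'echet distance between multivariate normal distributions. \emph{Journal of Multivariate Analysis}, 12(3):450--455, 1982.

\bibitem[Ehrlacher et~al.(2026)]{ehrlacher}
V.~Ehrlacher, R.~Lelotte, and L.~Nenna.
A land of monotone plenty, bis repetita: from classical to weak optimal transport. arXiv:2606.19516, 2026.

\bibitem[Fan et~al.(2023)]{fan}
J.~Fan, S.~Liu, S.~Ma, H.~Zhou, and Y.~Chen.
Neural Monge map estimation and its applications. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2106.03812.

\bibitem[Gangbo \& McCann(1996)]{gangbo}
W.~Gangbo and R.~J. McCann.
The geometry of optimal transportation. \emph{Acta Mathematica}, 177(2):113--161, 1996.

\bibitem[Heusel et~al.(2017)]{heusel}
M.~Heusel, H.~Ramsauer, T.~Unterthiner, B.~Nessler, and S.~Hochreiter.
GANs trained by a two time-scale update rule converge to a local Nash equilibrium. In \emph{NeurIPS}, 2017.

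\bibitem[H\"utter \& Rigollet(2021)]{hutter}
J.-C. H\"utter and P.~Rigollet.
Minimax estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 49(2), 2021.

\bibitem[Korotin et~al.(2021)]{korotin}
A.~Korotin, V.~Egiazarian, A.~Asadulaev, A.~Safin, and E.~Burnaev.
Wasserstein-2 generative networks. In \emph{ICLR}, 2021.

\bibitem[Levi(1906)]{levi}
B.~Levi.
Sul principio di Dirichlet. \emph{Rendiconti del Circolo Matematico di Palermo}, 22, 1906.

\bibitem[Makkuva et~al.(2020)]{makkuva}
A.~Makkuva, A.~Taghvaei, S.~Oh, and J.~Lee.
Optimal transport mapping via input convex neural networks. In \emph{ICML}, 2020. arXiv:1908.10962.

\bibitem[Rockafellar(1966)]{rockafellar}
R.~T. Rockafellar.
Characterization of the subdifferentials of convex functions. \emph{Pacific Journal of Mathematics}, 17(3):497--510, 1966.

\bibitem[Rout et~al.(2022)]{rout}
L.~Rout, A.~Korotin, and E.~Burnaev.
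Generative modeling with optimal transport maps. In \emph{ICLR}, 2022. arXiv:2110.02999.

\bibitem[Selitskiy \& Millard(2026)]{selitskiy}
A.~Selitskiy and D.~Millard.
Stability of the Monge map in semi-dual optimal transport. arXiv:2605.05569, 2026.

\bibitem[Tarasov et~al.(2026)]{tarasov}
R.~Tarasov, P.~Mokrov, M.~Gazdieva, E.~Burnaev, and A.~Korotin.
A statistical learning perspective on semi-dual adversarial neural optimal transport solvers. In \emph{ICLR}, 2026. arXiv:2502.01310.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

\begin{proof}
\emph{Right inequality.} We may assume $\epsilon_1<\infty$. By definition $\cL(\hat\psi,\hat G)=S-\epsilon_1$, and by \eqref{eq-cancel} and Fact~\ref{fact-dual}, $\cL(\hat\psi,G^*)=S-\epsilon_2$. For $t\in(0,1)$, apply \eqref{eq-sc} with $y=\hat G(x)$ and $z=G^*(x)$, and integrate:
\[
S\;\ge\;\cL\big(\hat\psi,(1-t)\hat G+tG^*\big)\;\ge\;(1-t)(S-\epsilon_1)+t(S-\epsilon_2)+\frac\beta2\,t(1-t)\|\hat G-G^*\|_\mu^2.
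\]
The middle term exists because \eqref{eq-sc} bounds its integrand below by an integrable function. Cancelling $S$ gives
\[
\frac\beta2\|\hat G-G^*\|_\mu^2\le\frac{\epsilon_1}{t}+\frac{\epsilon_2}{1-t}.
\]
For $a>\sqrt{\epsilon_1}$, $b>\sqrt{\epsilon_2}$ and $t=\frac a{a+b}$, the right side is at most $(a+b)^2$. Let $a\downarrow\sqrt{\epsilon_1}$ and $b\downarrow\sqrt{\epsilon_2}$.

\emph{Middle inequality.} The distribution $[\hat G,G^*]_\#\mu$ couples $\hat G_\#\mu$ with $\nu$ at cost $\frac12\|\hat G-G^*\|_\mu^2$.

\emph{Left inequality.} For every coupling $(Z,Y)$ of $\hat G_\#\mu$ and $\nu$, Fact~\ref{fact-fd} gives
\[
\mathrm{FID}(\hat G_\#\mu,\nu)\le\E\|\cI(Z)-\cI(Y)\|^2\le L^2\,\E\|Z-Y\|^2.
\]
Take the infimum over couplings.
\end{proof}

\section{Proofs of the Background Facts}\label{app-facts}

A reader who accepts the two classical facts, as \citet{rout} do, can skip this appendix.

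\subsection{Proof of Fact~\ref{fact-dual}}

We follow the known route to duality through cyclical monotonicity \citep{gangbo} and the chains of \citet{rockafellar}. The first step is a sampling form of the usual cyclic rerouting argument; compare \citet{beiglbock} and \citet{ehrlacher}. In the second, a penalty of Moreau--Yosida type keeps the potential finite.

\begin{proof}
By \eqref{eq-cancel}, $\inf_\psi\sup_G\cL\ge C$. For the reverse inequality, let $\Gamma\subset\R^D\times\R^D$ be the support of $[Q,G^*]_\#\mu$. To each \emph{chain} $(u_0,y_0),\dots,(u_n,y_n)$ of points of $\Gamma$, $n\ge0$, attach the affine function
\[
R(z)=\sum_{i=0}^{n-1}\langle u_i,y_{i+1}-y_i\rangle+\langle u_n,z-y_n\rangle.
\]

\emph{Step 1: every chain has $R(y_0)\le0$.} Draw $x_0,\dots,x_n$ independently from $\mu$, and put $u_i=Q(x_i)$, $y_i=G^*(x_i)$ and $y_{n+1}=y_0$. The event $F=\{R(y_0)>0\}$ is invariant under cyclic shifts of the sample. Hence the vector $y'$ equal to $y_1$ on $F$ and to $y_0$ off $F$ has law $\nu$. Apply \eqref{eq-opt} to the law of $(x_0,y')$ and use the cyclic symmetry again:
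\[
0\ge\E\langle u_0,y'-y_0\rangle=\E\big[\mathbf 1_F\langle u_0,y_1-y_0\rangle\big]=\tfrac1{n+1}\,\E\big[\mathbf 1_F\,R(y_0)\big].
\]
So $R(y_0)\le0$ almost surely. By continuity this holds on the whole support $\Gamma^{n+1}$ of the random chain.

\emph{Step 2: a nearly optimal potential.} Fix $\delta>0$ and $(u_0,y_0)\in\Gamma$, and let
\[
\psi_\delta(z)=\sup\big\{R(z)-\delta\|u_n\|^2\big\},
\]
where the supremum is over chains of all lengths that start at $(u_0,y_0)$. By Step 1, $R(z)=R(y_0)+\langle u_n,z-y_0\rangle\le\langle u_n,z-y_0\rangle$, so $\psi_\delta(z)\le\|z-y_0\|^2/(4\delta)$. As a supremum of affine functions with this upper bound, $\psi_\delta$ is finite, convex and $\nu$-integrable.

Appending a point $(u,y)\in\Gamma$ to a chain turns $R(z)$ into $R(y)+\langle u,z-y\rangle$. Since $\sup R(y)\ge\psi_\delta(y)$, we get
\[
\psi_\delta(z)\ge\psi_\delta(y)+\langle u,z-y\rangle-\delta\|u\|^2\qquad\text{for all }(u,y)\in\Gamma,\ z\in\R^D.
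\]
For any $G$ and $\mu$-almost every $x$, we may take $(u,y,z)=(Q(x),G^*(x),G(x))$. Integration gives $\cL(\psi_\delta,G)\le C+\delta\|Q\|_\mu^2$. Take the supremum over $G$ and let $\delta\downarrow0$.
\end{proof}

Since $\psi_\delta$ is finite and convex, Fact~\ref{fact-dual} and Theorem~\ref{thm-main} are unchanged if the infimum is restricted to real-valued, continuous or convex potentials.

\subsection{Proof of Fact~\ref{fact-fd}}

\begin{proof}
Centering $U$ and $V$ lowers both sides by $\|m_U-m_V\|^2$, so assume that the means vanish. Take a singular value decomposition $A^{1/2}B^{1/2}=\sum_k s_k\,p_kq_k^\top$ with unit vectors $p_k,q_k$. Then $\sum_ks_k=\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$, and the claim becomes $\E\langle U,V\rangle\le\sum_ks_k$.

Let $\xi$ and $\eta$ be the images of $U$ and $V$ under the pseudoinverses of $A^{1/2}$ and $B^{1/2}$. Then $U=A^{1/2}\xi$ and $V=B^{1/2}\eta$ almost surely, and the covariance matrices of $\xi$ and $\eta$ are orthogonal projections. By the Cauchy--Schwarz inequality,
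\[
\E\langle U,V\rangle=\sum_ks_k\,\E\big[\langle p_k,\xi\rangle\langle q_k,\eta\rangle\big]\le\sum_ks_k.\qedhere
\]
\end{proof}

\end{document}
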